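# O-BELM by One Triangle: A Short Proof of Stability and Convergence for Exact Inversion in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing an image with a diffusion model calls for a sampler that can be run backwards. Wang et al. introduced the exactly invertible O-BELM sampler, whose main guarantee is zero-stability and global convergence together with third-order local error. The existing routes to this guarantee pass through the general convergence theory of multi-step methods. In this paper, we give a direct proof that uses none of that theory. We follow a single number, the diameter of the triangle formed by the origin and two consecutive errors. One inequality for this diameter yields both stability and convergence, with explicit constants. It holds on every grid, with a grid factor that equals one under the stepsize condition used in the original proof. On concave grids the factor is sharp up to a constant, which also shows that the guarantee cannot hold without a condition on the grid.

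## 1 Introduction

Diffusion models (DMs) [1, 2] turn noise into data, and they can do so deterministically by integrating an ordinary differential equation (ODE). The DDIM sampler [3] is Euler's method for this ODE. An Euler step in the opposite direction does not undo it, so DDIM recovers the noise behind a sample only approximately.

EDICT [4] and BDIA [5] remove this defect with updates that can be solved explicitly in both directions. Wang et al. [6] placed both in the class of Bidirectional Explicit Linear Multi-step (BELM) samplers and singled out the most accurate two-step member, O-BELM. Their main result is that O-BELM has third-order Local Truncation Error (LTE) and is zero-stable and globally convergent [6, Propositions 4 and 5]. Later work on reversible diffusion solvers [7, 8] has concentrated on the different notion of linear stability.

The proof in [6] conjugates a family of root matrices and then invokes three general theorems from [9, 10]. A shorter route can be assembled from earlier work of Hadjimichael, Ketcheson, Lóczi and Németh [11], which contains the same formula. They treat the equation $y'=0$ by convexity and leave the nonlinear problem to a general convergence theorem [12].

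In this paper, we replace these theorems by one geometric observation. Apart from the Lipschitz term and the local error, a step of O-BELM keeps the error triangle inside a dilated copy of itself. The complete proof of the main result is Appendices A.1–A.3. It uses only the triangle inequality, Taylor's formula and $1+u\le e^u$.

The proof also gives more than the original statement. Convergence needs no smoothness beyond continuity and the Lipschitz condition, and the stepsizes need not be monotone. Finally, we determine what is true under the concavity hypothesis printed in [6], which for positive stepsizes differs from the hypothesis used in its proof.

## 2 Preliminaries

### 2.1 Diffusion ODE and DDIM

Let $\alpha_t,\sigma_t>0$ be a noise schedule and let $\varepsilon_\theta$ be the noise predictor. We write $x$ for the state divided by $\alpha_t$, and we set $s=\sigma_t/\alpha_t$ and $f(x,s)=\varepsilon_\theta(\alpha_t x,t)$. These are the barred variables of [6]. The diffusion ODE becomes

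$$
y'(s)=f(y(s),s),\qquad s\in I, \tag{1}
$$

where $I$ is a compact interval of length $S$.

**Assumption 1.** The map $f:\mathbb R^d\times I\to\mathbb R^d$ is continuous, and $\|f(x,s)-f(z,s)\|\le L\|x-z\|$.

This is Assumption 1 of [6], with $L=L_{\varepsilon_\theta}\max_t\alpha_t$, and it is in force throughout. Every solution $y$ is then $C^1$ on $I$, so

$$
\omega(h)=\max_{|s-s'|\le h}\|y'(s)-y'(s')\|\longrightarrow 0\qquad\text{as }h\to0.
$$

The next assumption is needed only for rates. Its counterpart in [6] asks for $C^\infty$.

**Assumption 2.** The solution $y$ is $C^3$ on $I$. We write $M_k=\max_I\|y^{(k)}\|$.

A grid is a partition $s_0<\dots<s_N$ of $I$ with $N\ge2$. We set

$$
h_i=s_i-s_{i-1},\qquad h=\max_i h_i,\qquad r_i=\frac{h_i}{h_{i+1}},\qquad w_i=h_i+h_{i+1}.
$$

These satisfy

$$
(1+r_i)h_i=r_iw_i,\qquad \sum_{i=1}^{N-1}w_i\le 2S. \tag{2}
$$

Sampling runs from $i=N$ down to $i=0$. The DDIM step is $x_{i-1}=x_i-h_if(x_i,s_i)$.

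### 2.2 The BELM and O-BELM Samplers

A two-step BELM sampler has the form

$$
x_{i-1}=a_{i,1}x_i+a_{i,2}x_{i+1}+b_{i,1}h_if(x_i,s_i),\qquad i=N-1,\dots,1. \tag{3}
$$

O-BELM is the instance

$$
x_{i-1}=(1-r_i^2)\,x_i+r_i^2\,x_{i+1}-(1+r_i)h_i\,f(x_i,s_i). \tag{4}
$$

Since $r_i\neq0$, Eq. (4) can be solved explicitly for $x_{i+1}$. Hence $(x_0,x_1)$ determines the whole trajectory, which is the exact inversion property.

Taking the stepsizes positive loses no generality. For a decreasing grid, replace $s$ by $-s$ and $f(x,s)$ by $-f(x,-s)$. This changes neither the ratios $r_i$ nor the iterates.

### 2.3 Existing Proofs

**The root-matrix proof.** Proposition 5 of [6] is stated without a grid hypothesis. Its proof adds the assumption that $s_i$ is strictly concave in $i$, infers $h_{i+1}<h_i<0$, and uses only the consequence

$$
r_i<1\quad\text{for all } i. \tag{5}
$$

We therefore take (5) as the hypothesis of that theorem. Concave grids with positive stepsizes are treated in Section 4.3.

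Under (5), the proof bounds the $\ell^1$ norms of the root matrices after a change of basis. It then quotes a stability criterion and a consistency criterion from [9], and a convergence theorem from [10].

**The convex-combination proof.** Under (5), Eq. (4) is the case $k=2$ of the optimal second-order strong stability preserving formula [11, Eq. (19)]. When $f=0$, each iterate is a convex combination of its two predecessors, so the iterates stay bounded [11, Theorem 8].

For smooth problems and accurate starting values, convergence then follows from the order conditions and the general theorem [12, Theorem III.5.8], quoted as [11, Theorem 9]. This deduction is made in [11] for $k\ge3$, but it applies equally to $k=2$. It is the shortest earlier route that we know, and it is the closest to ours.

## 3 The Triangle Estimate

In this section, we state the one estimate from which stability and convergence both follow.

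**Residuals.** For any sequence $z_0,\dots,z_N$ in $\mathbb R^d$, define

$$
\tau_i=z_{i-1}-(1-r_i^2)z_i-r_i^2z_{i+1}+(1+r_i)h_if(z_i,s_i). \tag{6}
$$

If $z$ is an O-BELM trajectory, then $\tau_i=0$. If $z_i=y(s_i)$, then $\tau_i$ is the LTE.

**The grid factor.** We record how much the steps grow during sampling by

$$
g_i=\max(1,r_i^2),\qquad G_i=\prod_{j=i}^{N-1}g_j,\qquad G=G_1,
$$

with $G_N=1$. Under (5), all of these numbers equal $1$.

**The error triangle.** Put $e_i=z_i-x_i$. The main part of the next error is $e_i+r_i^2(e_{i+1}-e_i)$. This point lies in the triangle with vertices $0,e_i,e_{i+1}$ once that triangle is dilated about $e_i$ by the factor $g_i$. Comparing diameters gives the following bound.

**Proposition 1.** *Let $x$ satisfy (4), let $z$ be any sequence with residuals (6), and let $\delta=\max(\|z_N-x_N\|,\|z_{N-1}-x_{N-1}\|)$. Then, on every grid,*

$$
\max_{0\le i\le N}\|z_i-x_i\|\le G\,e^{2LS}\Big(2\delta+\sum_{i=1}^{N-1}\frac{\|\tau_i\|}{G_i}\Big). \tag{7}
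$$

The proof is in Appendix A.1.

**Remark 1.** When $g_i=1$, no dilation takes place and the geometric fact is the convexity observation of [11]. In that case our simplification is to keep the Lipschitz term and the residual in the same inequality, which makes a separate convergence theorem unnecessary. The diameter lets the same few lines cover $r_i>1$, where convexity fails. Adapting a norm to a family of step matrices is a standard idea [9, 13], but we have not seen this norm used for (4).

**Table 1:** Comparison of the proofs.

| | grids | general multi-step theorems quoted | regularity of $y$ for convergence | global error constant |
|---|---|---|---|---|
| Root matrices [6] | $r_i<1$ | three | $C^\infty$ | not given |
| Convexity [11] with [12] | $r_i\le1$ | one | smooth | not given |
| This paper | $G$ bounded | none | $C^1$ (automatic) | explicit |

## 4 The Guarantees for the O-BELM Sampler

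In this section, we bound the LTE, insert the bound into Proposition 1, and then examine the grid hypothesis.

### 4.1 Analysis of the Local Truncation Error

**Proposition 2.** *On every grid, the LTE of O-BELM satisfies*

$$
\|\tau_i\|\le r_iw_i\,\omega(h). \tag{8}
$$

*Under Assumption 2, it also satisfies*

$$
\|\tau_i\|\le \tfrac16M_3\,h_i^2w_i\le \tfrac16M_3\,(h_i+h_{i+1})^3. \tag{9}
$$

*Moreover, O-BELM is the only formula (3) that is exact for all polynomial solutions of degree at most two, and no formula (3) is exact up to degree three.*

This contains [6, Proposition 4]. The proof is in Appendix A.2.

### 4.2 Zero-Stability and Global Convergence

We use the notions of [6, Definitions 2 and 3], with the family of grids made explicit.

**Definition 1.** The sampler is **zero-stable** on a family of grids if there is a constant $K$, independent of the grid, such that any two trajectories whose starting values differ by at most $\delta$ differ by at most $K\delta$ at every index.

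**Definition 2.** The sampler is **globally convergent** on a family of grids if, for every solution $y$ of (1), we have $\max_i\|x_i-y(s_i)\|\to0$ whenever $h$ and the two starting errors tend to zero.

**Proposition 3 (main result).** *Let $x$ be an O-BELM trajectory on any grid.*

*(a) If $z$ is another trajectory and $\|x_j-z_j\|\le\delta$ for $j=N-1,N$, then*

$$
\max_i\|x_i-z_i\|\le 2Ge^{2LS}\,\delta .
$$

*(b) If $y$ solves (1) and $\|x_j-y(s_j)\|\le\delta$ for $j=N-1,N$, then*

$$
\max_i\|x_i-y(s_i)\|\le 2Ge^{2LS}\big(\delta+S\,\omega(h)\big).
$$

*(c) Under Assumption 2, $\omega(h)$ in (b) may be replaced by $M_3h_N^2/6$.*

*In particular, O-BELM is zero-stable and globally convergent on every family of grids with bounded $G$. This includes the family of all grids satisfying (5), on which $G=1$.*

The last sentence is [6, Proposition 5]. The proof is in Appendix A.3. Errors in the unscaled state are obtained by multiplying by $\alpha_{t_i}$.

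### 4.3 Further Analysis of the Grid Hypothesis

For positive stepsizes, (5) says that $s_i$ is strictly convex in $i$. Concavity instead gives $r_i\ge1$, and the product defining $G$ telescopes to

$$
G=(h_1/h_N)^2. \tag{10}
$$

Proposition 3 covers these grids as well, and its conclusion there is the best possible.

**Proposition 4.** *Consider a sequence of concave grids with $h\to0$. The following are equivalent:*

1. *The ratio $h_1/h_N$ is bounded.*
2. *O-BELM is zero-stable for every $f$ satisfying Assumption 1.*
3. *O-BELM is globally convergent for every such $f$.*

*All three fail for the strictly concave grids $s_i=2-(1-i/N)^2$.*

Thus [6, Proposition 5] is false if it is read with no grid hypothesis, or with positive stepsizes and concavity alone. The failure disappears if the schedule is nondegenerate. For smooth solutions, convergence is also restored by starting with a DDIM step, as in [6, Algorithm 1].

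**Corollary 1.**

*(a) Let $s_i=\varphi(t_i)$, where the $t_i$ are equally spaced in a fixed compact interval of length $T$, and $\varphi$ is $C^2$ with $\varphi'>0$ on that interval. Then $G\le e^{2\Lambda T}$, where $\Lambda=\max|\varphi''/\varphi'|$. Hence O-BELM is zero-stable and globally convergent on these grids.*

*(b) Under Assumption 2, let $x_N=y(s_N)$ and compute $x_{N-1}$ by DDIM. Then, on every convex grid and every concave grid,*

$$
\max_i\|x_i-y(s_i)\|\le e^{2LS}\big(M_2+\tfrac13SM_3\big)h^2 .
$$

Qualitative stability results of type (a) are classical for slowly varying stepsizes [9, 14]. See also [15] for strongly stable methods. The proofs of Proposition 4 and Corollary 1 are in Appendices A.4 and A.5.

## 5 Conclusions

The zero-stability and global convergence of O-BELM are two cases of one inequality for the diameter of the error triangle. The inequality replaces the root matrices and the general multi-step theorems of the earlier proofs. It also gives explicit constants and identifies exactly which families of concave grids admit the guarantee. Appendix B contains further discussion and limitations.

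# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $e_i=z_i-x_i$, and let

$$
D_i=\max\big(\|e_i\|,\ \|e_{i+1}\|,\ \|e_{i+1}-e_i\|\big),\qquad 0\le i\le N-1.
$$

This is the diameter of the possibly degenerate triangle with vertices $0,e_i,e_{i+1}$.

For $1\le i\le N-1$, put $c=e_i+r_i^2(e_{i+1}-e_i)$. By (4), (6), (2) and the Lipschitz condition,

$$
\|e_{i-1}-c\|\le r_iw_iL\,D_i+\|\tau_i\| .
$$

Dilate the triangle about $e_i$ by the factor $g_i$. The result has diameter $g_iD_i$ and contains $e_i$. It contains $0$ because $g_i\ge1$, and it contains $c$ because $g_i\ge r_i^2$. So $\{0,e_i,c\}$ has diameter at most $g_iD_i$.

Replacing $c$ by $e_{i-1}$ increases the diameter by at most $\|e_{i-1}-c\|$. Since $r_i\le g_i$, we obtain

$$
D_{i-1}\le g_i(1+Lw_i)\,D_i+\|\tau_i\|. \tag{11}
$$

Divide by $G_i=g_iG_{i+1}$ and iterate downwards from $i=N-1$. Since $\prod_j(1+Lw_j)\le e^{2LS}$ by (2), this gives

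$$
\frac{D_i}{G_{i+1}}\le e^{2LS}\Big(D_{N-1}+\sum_{j=1}^{N-1}\frac{\|\tau_j\|}{G_j}\Big),\qquad 0\le i\le N-1 .
$$

Now $G_{i+1}\le G$ and $D_{N-1}\le2\delta$ yield (7). ∎

### A.2 Proof of Proposition 2

Let $R(u)=y(s_i+u)-y(s_i)-u\,y'(s_i)$. Since $h_i+r_i^2h_{i+1}=(1+r_i)h_i$, Eq. (6) with $z_j=y(s_j)$ reads

$$
\tau_i=R(-h_i)-r_i^2R(h_{i+1}). \tag{12}
$$

For $-h_i\le u\le h_{i+1}$, integrating $R'(u)=y'(s_i+u)-y'(s_i)$ gives $\|R(u)\|\le|u|\,\omega(h)$. Together with (2), this proves (8).

Under Assumption 2, $R(u)$ differs from $\tfrac12u^2y''(s_i)$ by at most $\tfrac16M_3|u|^3$. The quadratic terms cancel in (12) because $h_i^2=r_i^2h_{i+1}^2$. What remains has norm at most $\tfrac16M_3(h_i^3+r_i^2h_{i+1}^3)=\tfrac16M_3h_i^2w_i$, which proves (9).

Finally, formula (3) is exact for the solutions $(s-s_i)^2$, $1$ and $s-s_i$ if and only if, respectively,

$$
a_{i,2}h_{i+1}^2=h_i^2,\qquad a_{i,1}+a_{i,2}=1,\qquad a_{i,2}h_{i+1}+b_{i,1}h_i=-h_i .
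$$

Read from left to right, these equations give the coefficients of (4). For $(s-s_i)^3$, Eq. (12) then gives $\tau_i=-h_i^2w_i\ne0$. ∎

### A.3 Proof of Proposition 3

For (a), apply Proposition 1 with $\tau_i=0$.

For (b), apply it with $z_i=y(s_i)$. Since $r_i\le G_i$, Eqs. (8) and (2) bound the sum in (7) by $2S\,\omega(h)$.

For (c), note that $h_i^2=h_N^2\prod_{j=i}^{N-1}r_j^2\le h_N^2G_i$. Eqs. (9) and (2) then bound the same sum by $2S\cdot M_3h_N^2/6$. ∎

### A.4 Proof of Proposition 4

Statement 1 implies statements 2 and 3 by (10) and Proposition 3.

If statement 1 fails, pass to a subsequence on which $G\to\infty$. Take $f=0$, so that zero is both an exact solution and an O-BELM trajectory. Start another trajectory with $x_N=0$ and $\|x_{N-1}\|=1/G$. Eq. (4) becomes $x_{i-1}-x_i=r_i^2(x_{i+1}-x_i)$, and therefore

$$
\|x_0-x_1\|=G\,\|x_{N-1}-x_N\|=1 .
$$

The starting errors tend to zero, while $\max_i\|x_i\|\ge\tfrac12$. So statements 2 and 3 both fail.

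For $s_i=2-(1-i/N)^2$, we have $h_i=(2N-2i+1)/N^2$. Thus $h\to0$ and $h_1/h_N=2N-1\to\infty$. ∎

### A.5 Proof of Corollary 1

(a) Let $\Delta=T/N$. Since $\log\varphi'$ is $\Lambda$-Lipschitz, $\varphi'(t)\le e^{\Lambda\Delta}\varphi'(t+\Delta)$. Integrating over $[t_{i-1},t_i]$ gives $r_i\le e^{\Lambda\Delta}$. Hence $G\le e^{2\Lambda T}$, and Proposition 3 applies.

(b) By Taylor's formula, the starting error is at most $\delta=M_2h_N^2/2$. Proposition 3(c) then bounds the global error by $e^{2LS}(M_2+\tfrac13SM_3)\,Gh_N^2$. On a convex grid, $G=1$ and $h_N=h$. On a concave grid, $Gh_N^2=h_1^2=h^2$ by (10). ∎

## B Discussions

### B.1 Uniformity of the Stability Constant

The change of basis in [6] has entries $2/(1-\eta)$, where $\eta=\max_i r_i^2<1$. Summing a geometric series gives $S\le h/(1-\sqrt\eta)$, so $\eta\to1$ whenever $h\to0$. That change of basis therefore degenerates under refinement, and it does not by itself supply a constant $K$ independent of the grid. Proposition 3(a) supplies $K=2e^{2LS}$ for all grids satisfying (5).

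### B.2 Limitations

Like the stability theorem of [6], our results concern the two-step sampler. Boundedness of $G$ is sufficient on arbitrary grids, but we do not claim that it is necessary when the stepsizes oscillate. The factor $e^{2LS}$ can be large for trained networks, so the bounds do not rule out the instabilities observed at practical step counts in [8].
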